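# The Optimal Attention Window of Masked Diffusion Is Doubly Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing analyses of sliding-window masked diffusion models approximate the posterior of a masked token, and lead to attention windows that are logarithmic in the accuracy. We determine the shortest window that any predictor can use, and find that it is exponentially shorter. Let the data be a stationary finite-order Markov chain with positive transitions and correlation length $\xi$. To generate $L$ tokens in uniformly random order with KL error $\varepsilon$, a window of

$$(1+o(1))\,\xi\,\log\min\{L,\log(L/\varepsilon)\}$$

is necessary and sufficient. For first-order chains we also show that the NELBO minimizer needs a window of $(1+o(1))\min\{L,\frac{\xi}{2}\log(L/\varepsilon)\}$ to reach the same generation error. The optimal predictor is not a posterior: it is built so that the errors of different unmasking orders cancel. As a consequence, a one-block Transformer with window $(1+o(1))\xi\log\log(mL)$ attains total KL error $O(1/m)$ from $m$ training sequences.

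## 1 Introduction

A masked diffusion model generates a sequence by unmasking its positions in uniformly random order, drawing each token from a learned predictor (Austin et al., 2021; Sahoo et al., 2024; Shi et al., 2024). With sliding-window attention, the predictor sees only the positions within some distance $K$. Anonymous (2026) ask how $K$ should depend on the data and on the sample size $m$. Under structural assumptions on the posterior logits, which they test on Ising and General Time Reversible (GTR) chains, they obtain the scaling law $K\asymp\log m$.

This law comes from truncating the posterior and bounding the negative evidence lower bound (NELBO). The NELBO charges each unmasking order for its own error. The generated distribution, however, is an average over orders. It is therefore open whether the logarithmic window is a requirement of masked diffusion or only of its training loss.

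In this paper, we answer this question for every translation-invariant finite-range Gibbs measure on the line, at every positive temperature. We find the optimal window, including its leading constant. For first-order chains we do the same for the NELBO minimizer. To leading order, the windows are as follows.

| Target for $L$ tokens | Best predictor | NELBO minimizer |
|---|---|---|
| Small constant KL error | $\xi\log\log L$ | $\frac{\xi}{2}\log L$ |
| Exact sampling | $\xi\log L$ | $L$ |

Both columns refer to the same sampler and to the actual error of its output. The lower bound in the first column holds for every architecture and training method. The upper bound is a construction whose error is doubly exponentially small in $K$.

## 2 Related Work

Anonymous (2026) bound the excess NELBO of a one-block sliding-window Transformer. They assume logits of bounded interaction order with exponentially decaying coefficients, and obtain error $L\,\widetilde O(m^{-1/2})$ plus a smoothing bias. Our assumption is placed on the data instead, and we prove matching lower bounds on the window.

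Sheriff (2026) shows that a window of order $\log(1/\varepsilon')$ gives per-token error $\varepsilon'$ for conditionally mixing sources, a class that contains ours. Hu et al. (2025) relate local denoisers to the decay of conditional mutual information. Huang et al. (2026) ask which distributions finite-window masked diffusions can generate. For the windowed posterior and a class of models on sparse random graphs, they characterize success by point-to-set correlations. These works ask the local denoiser to approximate the true reverse process. We optimize over all local predictors.

Uria et al. (2014) view an order-agnostic model as an ensemble over orders. Amin et al. (2026) show that, because of this averaging, a sharpened posterior can generate better than the exact posterior under parallel decoding. Their gain compensates for tokens unmasked simultaneously. Ours occurs with one token per step and changes the scaling of the window.

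Our proofs use several classical ideas: Doob's $h$-transform, inverse-probability weighting (Horvitz & Thompson, 1952), contraction of block dynamics (Dobrushin & Shlosman, 1985), and counting monotone paths in a random order (Nguyen & Onak, 2008).

## 3 Masked Diffusion Models

Let $\mathcal A=[M]$ and let $P$ be a law on $\mathcal A^L$. We measure time by the expected fraction of visible tokens, which removes the dependence on the noise schedule. The sites then receive independent uniform times $\tau_1,\dots,\tau_L\in[0,1]$. At time $\tau_i$, site $i$ draws its token from $p_i(\cdot\mid z,\tau_i)$, where $z$ is the current partially masked sequence.

Write $z^{(i)}$ for $x$ with every site $j$ such that $\tau_j\ge\tau_i$ masked. The output law and the continuous-time NELBO are

$$Q_p(x)=\mathbb E_\tau\prod_{i=1}^L p_i(x_i\mid z^{(i)},\tau_i),\qquad R(p)=\mathbb E_{x\sim P}\,\mathbb E_\tau\sum_{i=1}^L-\log p_i(x_i\mid z^{(i)},\tau_i).$$

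Jensen's inequality and the chain rule give

$$D_{\rm KL}(P\|Q_p)\le R(p)-H(P)=\mathbb E\sum_i D_{\rm KL}\big(P(X_i=\cdot\mid z^{(i)})\,\big\|\,p_i(\cdot\mid z^{(i)},\tau_i)\big).\tag{3.1}$$

### 3.1 Problem Formulation

A predictor has *window* $K$ if $p_i(\cdot\mid z,t)$ depends on $z$ only through $z_{i-K},\dots,z_{i+K}$. It may depend on the position $i$ and the time $t$. For a multi-block network, $K$ is the radius of the receptive field. Define

$$K^*(L,\varepsilon):=\min\{K:\ D_{\rm KL}(P\|Q_p)\le\varepsilon\text{ for some predictor $p$ with window }K\}.$$

Among predictors with window $K$, the NELBO is minimized by the *windowed posterior* $p^K$: the conditional law of $X_i$ given the visible tokens within distance $K$. Define

$$K^{\rm NELBO}(L,\varepsilon):=\min\{K:\ D_{\rm KL}(P\|Q_{p^K})\le\varepsilon\}.$$

### 3.2 Assumptions

**Assumption 3.1.** $P$ is the law of $L$ consecutive tokens of a stationary Markov chain of order $r$ whose transition probabilities are all at least $\eta>0$.

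The blocks $Y_i=(X_i,\dots,X_{i+r-1})$ form a first-order chain with transition matrix $\mathsf T$ and stationary law $\pi$. Let $\theta<1$ be the spectral radius of $\mathsf T-\mathbf 1\pi$. The *correlation length* is $\xi=1/\log(1/\theta)$. For $d\ge1$, set

$$g_d(y,y'):=\frac{\mathsf T^d(y,y')}{\pi(y')}-1,\qquad \delta_d:=\max_{y,y'}|g_d(y,y')|.$$

The function $g_d$ has $\pi$-mean zero in each argument. The sequence $\delta_d$ is nonincreasing, $\delta_d\ge\theta^d$, and $\delta_d^{1/d}\to\theta$.

Throughout, $c,C>0$ and $\gamma\in(0,1)$ depend only on $M,r,\eta$ and may change from line to line. In asymptotic statements the chain is fixed.

## 4 Theoretical results - optimal window

We first give the construction.

**Theorem 4.1 (Doubly exponential accuracy).** *Under Assumption 3.1, there is $C_0=C_0(M,r,\eta)$ with the following property. Let $k\ge C_0$ and $N\ge1$ be integers with $Nk^{C_0}\delta_k\le1$. For every $L$ there is a predictor $p$ with window $k+r$, with all probabilities at least $1/C_0$, such that*

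$$\max_{x}\Big|\frac{Q_p(x)}{P(x)}-1\Big|\le\exp\big(L2^{-N}\big)-1.$$

*If $L\le N$, then $Q_p=P$.*

When $\theta>0$, one may take $N=e^{(1-o(1))k/\xi}$. When $\theta=0$, one fixed window samples every length exactly. The proof is in Appendix B.

**Main result.**

**Theorem 4.2 (Optimal window).** *Suppose Assumption 3.1 holds and $\theta>0$. As $L\to\infty$, uniformly in $\varepsilon\in[0,1/2]$,*

$$K^*(L,\varepsilon)=(1+o(1))\,\xi\,\log\min\{L,\log(L/\varepsilon)\}.$$

The proof is in Appendix C. There is also a version independent of $L$. Cutting the sequence into independent pieces of length $\lceil1/\varepsilon'\rceil$ costs $O(1)$ in KL per cut. Hence per-token error $O(\varepsilon')$ is attained for all $L$ with window $(1+o(1))\xi\log\log(1/\varepsilon')$.

## 5 Theoretical results - NELBO training and estimation

We next show that minimizing the NELBO loses this gain, even with unlimited data and capacity.

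**Theorem 5.1 (Generation error of the NELBO minimizer).** *Suppose Assumption 3.1 holds with $r=1$ and $\theta>0$. For $C\le K\le L-2$,*

$$cL\,\delta_{K+1}^2K^{-5}\le D_{\rm KL}(P\|Q_{p^K})\le R(p^K)-H(P)\le CL\,\delta_{K+1}^2.$$

*Consequently, as $L\to\infty$, uniformly in $\varepsilon\in[0,1/2]$,*

$$K^{\rm NELBO}(L,\varepsilon)=(1+o(1))\min\Big\{L,\frac{\xi}{2}\log\frac L\varepsilon\Big\}.$$

For example, take $K=\lceil2\xi\log\log L\rceil$. The NELBO minimizer then has KL error $L/(\log L)^{4+o(1)}$. Another predictor with the same window has error smaller than every power of $1/L$.

**Corollary 5.2 (Scaling law in the sample size).** *Suppose Assumption 3.1 holds, $\theta>0$ and $L>r$. Fix $\alpha,\zeta\in(0,1)$ and let $mL$ be sufficiently large.*

1. *From $m$ independent sequences one can compute a predictor $\widehat p$ with window $\lceil(1+\alpha)\xi\log\log(mL)\rceil$ such that $D_{\rm KL}(P\|Q_{\widehat p})\le C/(\zeta m)$ with probability at least $1-\zeta$. It is a one-block sliding-window Transformer with position and time embeddings and $(\log (mL))^{O(1)}$ parameters.*
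2. *If $L\ge\log m$, no predictor with window at most $(1-\alpha)\xi\log\log(mL)$ has KL error at most $\frac12m^{-\alpha}$.*

The proofs are in Appendices D and E.

## 6 Discussion

**How the orders cancel.** Consider the Ising chain $P(x)=2^{-L}\prod_{i\ge2}(1+\theta x_{i-1}x_i)$. Draw $x_1$ uniformly, and for $i\ge2$ use the rule

$$p_i(x_i)=\frac12\Big(1+\theta x_{i-1}x_i\,\frac{\mathbf 1\{\tau_{i-1}<\tau_i\}}{\tau_i}\Big).$$

A site that sees its left neighbor exaggerates the coupling, to make up for the orders in which it does not. Integrating $\tau_1,\tau_2,\dots$ in turn gives exactly $P$. The only flaw is that the "probabilities" can be negative when $\tau_i<\theta$.

We apply this idea to anchors spaced $k$ apart, whose coupling is only $\delta_k$. We replace $1/t$ by weights of size $k^CN$ that reproduce all correlations along $N$ consecutive anchors. The sites between anchors are strongly coupled and do not wait for the anchors, so they need a separate exact construction.

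The lower bound reflects the same mechanism. A correlation across $n$ windows has size $\theta^{nK}$. It must be carried by paths with monotone times and about $n$ steps, which have probability at most $(CK/n)^n$. This fails once $n$ is much larger than $K\theta^{-K}$.

**Ising and GTR models.** For the infinite-volume nearest-neighbor Ising chain with unit coupling, zero field and temperature $T$, we have $\theta=\tanh(1/T)$. For a GTR chain with transition matrix $e^{uG}$, we have $\xi=1/(u\lambda)$, where $\lambda$ is the spectral gap of $G$. All results apply for every $T>0$ and $u>0$.

**Limitations.** The constant $C_0$ is large, and we make no claim about practical sequence lengths. The construction uses position and time as inputs. The Transformer class analyzed by Anonymous (2026) has no time input, although their general formulation allows one.

## 7 Conclusion

For finite-range Gibbs measures on the line, the optimal window of masked diffusion is doubly logarithmic, with the correlation length as its leading constant. Already for first-order chains, NELBO training needs an exponentially longer window. It remains open whether predictors without a time input can attain the optimum, and whether the law extends to hidden Markov models.

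## A Tools

Write $\mathbb E_I$ for conditional expectation under $P$ given all tokens outside $I$. A function is *centered at $i$* if its conditional mean given all other tokens is zero. The underlying law is $P$ unless stated otherwise.

**Lemma A.1 (Conditional mixing).** *Condition $P$ on the tokens at any set of sites.*

*(a) Every filling of $\ell$ further sites has conditional probability at least $c^\ell$.*

*(b) If two such conditionings coincide to the right of site $i$, the conditional laws have a coupling that, for every $d$, agrees at all sites $\ge i+d$ with probability at least $1-C\gamma^d$. The same holds with left and right exchanged.*

*Proof.* Changing one token changes $P(x)$ by a bounded factor, which gives (a). For (b), expose successive blocks of $r$ sites to the right of $i$ in both copies. By (a), each block can be made to agree with conditional probability at least $c^r$. After the first agreement the remaining conditional laws coincide. □

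**Lemma A.2 (Single-site decomposition).**

*(a) Let $\mu\ge\mu_0>0$ be a law on $\mathcal A^B$ and let $\mathbb E_\mu f=0$. Then $f=\sum_{i\in B}f_i$, where $f_i$ is centered at $i$ under $\mu$ and $\|f_i\|_\infty\le2\|f\|_\infty/\mu_0$.*

*(b) Let $I$ be an interval, and let $f$ depend only on sites within distance $r$ of $I$. Then $f-\mathbb E_If=\sum_{i\in I}f_i$, where $f_i$ depends only on those sites, is centered at $i$, and satisfies $\|f_i\|_\infty\le C|I|\,\|f\|_\infty$.*

*Proof.* (a) The function $x\mapsto\mu(x)f(x)$ has mean zero under the uniform law. Let $D_i$ be its martingale differences under that law, and put $f_i=D_i/\mu$.

(b) Fix the tokens outside $I$ and assume $\mathbb E_If=0$. Let $\operatorname{osc}_if$ be the largest change of $f$ caused by changing token $i$, and let $[f]=\sum_{i\in I}\operatorname{osc}_if$. Let $B$ range over the $\nu=|I|+\ell-1$ nonempty intersections of $I$ with intervals of length $\ell$, counted with multiplicity.

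For $i\in B$ we have $\operatorname{osc}_i\mathbb E_Bf=0$. For $i\in I\setminus B$, Lemma A.1(b) gives

$$\operatorname{osc}_i\mathbb E_Bf\le\operatorname{osc}_if+C\,\mathbf 1\{\operatorname{dist}(i,B)\le r\}\sum_{j\in B}\gamma^{|i-j|}\operatorname{osc}_jf.$$

Each pair $(i,j)$ appears in the last term for at most $r$ blocks. Hence $\sum_B[\mathbb E_Bf]\le(\nu-\ell+C')[f]$, with $C'$ independent of $\ell$.

Fix $\ell=\lceil C'\rceil+1$. Then $\mathcal K=\nu^{-1}\sum_B\mathbb E_B$ contracts $[\cdot]$ by the factor $1-1/\nu$. So $F=\nu^{-1}\sum_{t\ge0}\mathcal K^tf$ converges, and

$$f=\sum_B(F-\mathbb E_BF),\qquad \|F-\mathbb E_BF\|_\infty\le[F]\le[f]\le2|I|\,\|f\|_\infty.$$

Apply (a) to each term with $\mu_0=c^\ell$. Each site lies in $\ell$ blocks. □

We use Markov's inequality for polynomials: if $\deg F\le d$ and $I$ is a real interval, then $\sup_I|F'|\le2d^2\sup_I|F|/|I|$.

**Lemma A.3 (Step functions).** *Let $\mathcal L$ be a linear functional on polynomials of degree at most $d$, with $|\mathcal LF|\le\lambda\sup_I|F|$. Then $\mathcal LF=\int_IbF$ for a function $b$ that is constant on each of $4d^2$ equal parts of $I$ and satisfies $|b|\le8\lambda d^2/|I|$.*

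*Proof.* On each part, $F$ varies by at most $\frac12\sup_I|F|$. So $\sup_I|F|$ is at most twice the largest absolute average of $F$ over a part. By Hahn–Banach, $\mathcal L$ is a combination of these averages whose coefficients have absolute sum at most $2\lambda$. □

## B Proof of Theorem 4.1

Throughout, $k$ is larger than a constant depending on $M,r,\eta$. If $L\le k+r$ we use the exact posterior, so assume $L>k+r$.

### B.1 Layout and time weights

Partition $[L]$ into consecutive intervals

$$Z_0,\ U_0,\ Z_1,\ U_1,\ \dots,\ Z_J,\ U_J,\ Z_{J+1}.$$

Each *anchor* $U_j$ has $r$ sites. Each *zone* $Z_1,\dots,Z_J$ has $n=k-r$ sites. The end pieces $Z_0$ and $Z_{J+1}$ have at most $k/2$ sites each.

Cut every zone at its middle into two *halves*. These $J$ cuts divide $[L]$ into *cells*, each containing one anchor and at most $k+r$ sites. Let $P_0$ be the product of the marginals of $P$ on the cells. By the Markov property,

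$$P(x)=P_0(x)\prod_{j=1}^J\beta_j(x),\qquad c\le\beta_j\le C,$$

where $\beta_j$ is $1+g_r$ evaluated at the $r$ tokens on each side of cut $j$. Write $G_j:=g_k(x_{U_{j-1}},x_{U_j})$.

Let $\sigma_j$ be the last unmasking time in $U_j$. Let $\tau_j^-$ and $\tau_j^+$ be the first and last times in $Z_j$, with $\tau_{J+1}^-=1$ if $Z_{J+1}$ is empty. Given functions $a_j,b_j$ on $[0,1]$, define for $1\le j\le J$

$$A_j=a_j(\sigma_j)\,\mathbf 1\{\sigma_{j-1}<\sigma_j<\min(\tau_j^-,\tau_{j+1}^-)\},\qquad B_j=b_j(\tau_j^+)\,\mathbf 1\{\max(\sigma_{j-1},\sigma_j)<\tau_j^+\}.$$

The last site of $U_j$ can compute $A_j$ from the time and the mask. The last site of $Z_j$ can likewise compute $B_j$.

Call the integer intervals $(eN,(e+1)N]$, $e\in\mathbb Z$, *epochs*. A *run* of $\mathcal J\subseteq[J]$ is a maximal interval in $\mathcal J$. Call $\mathcal J$ *short* if none of its runs meets three epochs.

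**Lemma B.1 (Time weights).** *There are step functions with $|a_j|\le k^CN$ and $|b_j|\le k^C$ such that, for all $\mathcal J,\mathcal J'\subseteq[J]$,*

$$\mathbb E\prod_{j\in\mathcal J}A_j\prod_{j\in\mathcal J'}B_j=\mathbf 1\{\mathcal J\text{ is short}\}.$$

We prove this in Section B.4.

### B.2 The predictor

Start from the exact posterior of $P_0$. For every order, its probabilities multiply to $P_0(x)$. We modify it in four steps. In Steps 1–3, fix a zone $Z=Z_j$ and drop the index $j$. Let $\mathbb E^{\rm ord}$ denote the average over the uniform order of the sites of $Z$, with $x$ fixed.

**Step 1: Joining the two cells.** For $S\subseteq Z$ let $h(x_S)=\mathbb E_{P_0}[\beta\mid x_S]\in[c,C]$. Call $S$ *shielded* if it contains $r$ consecutive sites in each half of $Z$. In that case, conditioning also on tokens outside $Z$ does not change $h(x_S)$.

When $i\in Z$ is unmasked and the visible set $S\subseteq Z$ is already shielded, multiply its probabilities by $h(x_{S\cup\{i\}})/h(x_S)$. The result is the posterior of $P_0\beta$, the law in which the two cells are merged. In particular it is normalized. It equals $P(x_i\mid x_{-i})$ if all other sites within distance $r$ of $i$ are visible.

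From now on $S$ denotes the first shielded visible set, which is a function of the order in $Z$. The new factors telescope to $\beta/h(x_S)$.

**Step 2: Correcting the error near the cut.** Put $v=\lceil\log^2k\rceil$. Let $V\subset V'\subset V''$ consist of the $v$, $2v$ and $2v+r$ sites on each side of the cut. If $S$ meets $V''$, then at time $t=k^{-1/(2r)}$ either a site of $V''$ is visible or the zone is not yet shielded. Hence

$$\mathbb P(S\cap V''\ne\emptyset)\le|V''|\,t+2(1-t^r)^{k/(3r)}\le Cvk^{-1/(2r)}.\tag{B.1}$$

Let $\bar\rho=\mathbb E^{\rm ord}[1/h(x_{S\cap V})]$, a function of $x_V$. Since $h(x_\emptyset)=1$, (B.1) gives $\|\bar\rho-1\|_\infty\le Cvk^{-1/(2r)}$. The laws $P$ and $P_0\beta$ have the same marginal on $Z$, so $\mathbb E_P\bar\rho=1$. Applying Lemma A.1(b) on each side gives

$$\mathbb E_{V'}\bar\rho=1+O(\gamma^v),\qquad h(x_S)=h(x_{S\cap V})+O(\gamma^v).\tag{B.2}$$

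Apply Lemma A.2(b) to $1-\bar\rho$ to write $\mathbb E_{V'}\bar\rho-\bar\rho=\sum_{i\in V'}f_i$.

For $i\in V'$, let $E_i$ be the event that, just before $i$ is unmasked:

- the visible set in $Z$ is shielded;
- all of $V''\setminus\{i\}$ is visible;
- some site of $Z\setminus V''$ is masked.

These events are disjoint, and site $i$ can recognize $E_i$. By (B.1),

$$\mathbb P(E_i)\ge1/|V''|-Cvk^{-1/(2r)}-1/n\ge c/v.$$

Define

$$\phi_i:=f_i\big/\,\mathbb E^{\rm ord}\big[\mathbf 1_{E_i}/h(x_{S\cap V})\big].$$

On $E_i$ we have $i\notin S$, so the denominator does not depend on $x_i$. Thus $\phi_i$ is centered at $i$ and depends only on $x_{V''}$. Moreover $|\phi_i|\le Cv^3k^{-1/(2r)}\le1/2$. On $E_i$, multiply the probabilities of site $i$ by $1+\phi_i$. They remain normalized, because before this change they equal $P(x_i\mid x_{-i})$.

The total factor of the zone is now $\beta F$, where

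$$F=\frac{1+\sum_i\mathbf 1_{E_i}\phi_i}{h(x_S)}\in[c,C].$$

By (B.2),

$$\rho:=\mathbb E^{\rm ord}F=\bar\rho+\sum_if_i+O(\gamma^v)=1+O(\gamma^v).\tag{B.3}$$

**Step 3: Correcting the remaining error exactly.** We claim that

$$\mathbb E_Z\rho=(1+G)^{-1}.\tag{B.4}$$

Fix an order. Each term $\mathbf 1_{E_i}\phi_i/h(x_S)$ is centered at $i$ and contributes zero. If $y,y'$ are the tokens of the two adjacent anchors, then

$$P(x_Z\mid y,y')=P_0(x_Z\mid y,y')\,\beta/(1+G).$$

Since $S$ is shielded, $\mathbb E_{P_0}[\beta\mid x_S,y,y']=h(x_S)$. Therefore $\mathbb E_Z[1/h(x_S)]=(1+G)^{-1}$, which proves (B.4).

By (B.3), (B.4) and Lemma A.2(b) applied to $1-\rho$,

$$(1+G)^{-1}-\rho=\sum_{i\in Z}f_i^*,\qquad \|f_i^*\|_\infty\le Ck\gamma^v.$$

Let $\rho_i^*=\mathbb E^{\rm ord}[F\,\mathbf 1\{i\text{ is last in }Z\}]\ge c/k$. This function does not depend on $x_i$. Indeed, the last site of $Z$ is never in $S$, and it is outside $V''$ whenever an event of Step 2 occurs. Hence $\phi_i^*:=f_i^*/\rho_i^*$ is centered at $i$.

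When $i$ is the last site of $Z$, multiply its probabilities by $1+B_j\phi_i^*$. We have $|B_j\phi_i^*|\le k^C\gamma^{\log^2k}\le1/2$. If $B_j\ne0$, both adjacent anchors are visible. So $\phi_i^*$ can be evaluated, and the probabilities remain normalized. Averaged over the order in $Z_j$ with $B_j$ fixed, the factor of the zone is

$$\beta_j\Big(\rho_j+B_j\big((1+G_j)^{-1}-\rho_j\big)\Big).\tag{B.5}$$

**Step 4: Coupling the anchors.** Lemma A.2(a) with $\mu=\pi$ gives $G_j=\sum_{i\in U_j}G_{j,i}$. Here $|G_{j,i}|\le C\delta_k$, and $G_{j,i}$ has mean zero under $\pi(x_i\mid x_{U_j\setminus\{i\}})$.

When $i$ is the last site of $U_j$, with $j\ge1$, multiply its probabilities by $1+rA_jG_{j,i}$. If $A_j\ne0$, then $U_{j-1}$ is visible and the visible part of the cell of $i$ is exactly $U_j\setminus\{i\}$. So the factor can be evaluated and preserves normalization. Also $|rA_jG_{j,i}|\le k^CN\delta_k\le1/2$ if $C_0$ is large.

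Every rule above reads only sites within distance $k+r$, and every probability is at least $c$.

### B.3 The output law

Condition on the unordered set of times in each zone, anchor and end piece. This fixes all $A_j$ and $B_j$, and leaves the internal orders independent and uniform. Zone $j$ contributes (B.5), and anchor $j$ contributes $1+A_jG_j$. Since $P=P_0\prod_j\beta_j$,

$$\frac{Q_p(x)}{P(x)}=\mathbb E\prod_{j=1}^J\Big(\rho_j+B_j\big((1+G_j)^{-1}-\rho_j\big)\Big)(1+A_jG_j).$$

Expand the product. The moments in Lemma B.1 do not depend on $\mathcal J'$, so each $B_j$ may be replaced by $1$. We obtain

$$\boxed{\ \frac{Q_p(x)}{P(x)}=\prod_{j=1}^J(1+G_j)^{-1}\sum_{\mathcal J\text{ short}}\ \prod_{j\in\mathcal J}G_j.\ }$$

If $L\le N$, every $\mathcal J$ is short and the ratio is $1$.

In general, $\mathcal J$ fails to be short exactly when it contains one of the intervals $I_e=[eN,(e+1)N+1]$. Inclusion–exclusion over sets $\mathcal R$ of indices $e$ with $I_e\subseteq[J]$ gives

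$$\frac{Q_p(x)}{P(x)}=\sum_{\mathcal R}(-1)^{|\mathcal R|}\prod_{j\in\bigcup_{e\in\mathcal R}I_e}\frac{G_j}{1+G_j}.$$

Each product has at least $N|\mathcal R|$ factors, each of modulus at most $1/2$. Thus $|Q_p(x)/P(x)-1|\le(1+2^{-N})^L-1$. This proves Theorem 4.1, given Lemma B.1.

### B.4 Proof of Lemma B.1

We first solve a version in which $a_j$ is a finite sum of point masses. We then construct $b_j$, and finally spread the point masses into step functions.

**Step 1: Nodes and weights.** Put $\omega_j(s)=(1-s)^{|Z_{j+1}|}$. We construct sets of *nodes* $\mathcal S_j\subset[\frac1{30k},\frac1k]$ and weights $w_j$ with $|w_j|\le k^C$ such that, for $1\le i\le j\le J$,

$$W(i,j):=\sum_{\substack{s_l\in\mathcal S_l\\ s_i<\dots<s_j}}s_i^r\,\omega_j(s_j)\prod_{l=i}^jw_l(s_l)=\mathbf 1\{[i,j]\text{ meets at most two epochs}\}.\tag{B.6}$$

We use three families of integer intervals $E$:

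- unions of two consecutive epochs, with sign $\epsilon_E=1$;
- single epochs, with sign $\epsilon_E=-1$;
- singletons, used for a final adjustment.

The signs of the intervals in the first two families that contain $[i,j]$ sum to the right side of (B.6). Color the three families periodically with three, two and two colors, seven in all. Intervals of the same color are then disjoint and nonadjacent.

Call $[\frac{2\nu}{60k},\frac{2\nu+1}{60k}]$, for $0\le\nu\le28$, a *slot*. Divide each slot into $2N$ equal *collars*. Give each color four consecutive slots among $1,\dots,28$, with different slots for different colors.

If $j$ is the $l$-th element of $E$, place four nodes $s_j^1<s_j^2<s_j^3<s_j^4$ of $\mathcal S_j$ in the four slots of the color of $E$. Each is the midpoint of the $l$-th collar, counted from the left for $s_j^1,s_j^3$ and from the right for $s_j^2,s_j^4$. As $j$ increases, the outer pair moves inward and the inner pair moves outward. This gives the following property.

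> (N) If $j-1\in E$, the only nodes of $\mathcal S_{j-1}$ in $[s_j^1,s_j^4]$ are $s_{j-1}^2$ and $s_{j-1}^3$, and both lie in $(s_j^2,s_j^3)$. If $j-1\notin E$, there are none.

Each $\mathcal S_j$ has at most one node per slot, and $\mathcal S_{j-1}$ and $\mathcal S_j$ never share a collar.

For $j\in E$, let $d_j=(s_j^3)^r-(s_j^2)^r\ge(60k)^{-r}$. Set $\lambda_j=d_{j+1}/d_j$ if $j+1\in E$, and $\lambda_j=0$ otherwise. In the first two families set $\kappa_j=\epsilon_E/d_j$. Define

$$w_j(s_j^2)=-\lambda_j,\qquad w_j(s_j^3)=\lambda_j,$$

$$w_j(s_j^1)=\frac{\lambda_j\omega_j(s_j^2)-\kappa_j}{\omega_j(s_j^1)},\qquad w_j(s_j^4)=\frac{\kappa_j-\lambda_j\omega_j(s_j^3)}{\omega_j(s_j^4)}.$$

The singleton $\{j\}$ contributes $\kappa_j((s_j^4)^r-(s_j^1)^r)$ to $W(j,j)$. Choose its $\kappa_j$ so that $W(j,j)=1$. Since $\omega_j\ge1/4$ at all nodes, all weights are at most $k^C$ in modulus.

To verify (B.6) for $j>i$, define

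$$F_{i-1}(s)=s^r,\qquad F_l(s)=\sum_{s'\in\mathcal S_l,\ s'<s}w_l(s')F_{l-1}(s')\quad(l\ge i).$$

Then $W(i,j)=\sum_{s\in\mathcal S_j}w_j(s)\omega_j(s)F_{j-1}(s)$. For $l\ge i$ and $l\in E$, we claim that

$$F_{l-1}(s_l^3)-F_{l-1}(s_l^2)=d_l\,\mathbf 1\{i\in E\}.\tag{B.7}$$

For $l=i$ this is the definition of $d_i$. If $l>i$ and $l-1\notin E$, both sides vanish by (N). If $l>i$ and $l-1\in E$, then by (N) the left side equals $\lambda_{l-1}\big(F_{l-2}(s_{l-1}^3)-F_{l-2}(s_{l-1}^2)\big)$, and induction applies.

For $j>i$, (N) also gives $F_{j-1}(s_j^1)=F_{j-1}(s_j^2)$ and $F_{j-1}(s_j^3)=F_{j-1}(s_j^4)$. So an interval $E\ni j$ contributes $\kappa_j\big(F_{j-1}(s_j^3)-F_{j-1}(s_j^2)\big)$ to $W(i,j)$. By (B.7), this is $\epsilon_E\mathbf 1\{i\in E\}$ for the first two families and zero for the singleton. This proves (B.6).

**Step 2: The functions $b_j$.** Let $I=[\frac12,1-k^{-2}]$ for odd $j$, and $I=[1-k^{-2},1]$ for even $j$. We construct $b_j$, supported on $I$, with $|b_j|\le k^C$ and

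$$\int b_j(t)\,n(t-s)^{n-1}F(t)\,dt=(1-s)^nF(1)\tag{B.8}$$

in two cases:

- $s\in\mathcal S_{j-1}\cup\{0\}$ and $F$ is a polynomial of degree at most $2r$;
- $s\in\mathcal S_j$ and $F=1$.

Put $d=n-1+2r$, and let $(d)_l$ be the falling factorial. Define

$$H(s)=\int b_j(t)(t-s)^d\,dt,\qquad \varphi_l(s)=(-1)^l(d)_l(1-s)^{d+1-l}/n.$$

Condition (B.8) for $F(t)=(t-s)^{2r-l}$ says that $H^{(l)}(s)=\varphi_l(s)$. So we need this identity for $0\le l\le2r$ on $\mathcal S_{j-1}\cup\{0\}$, and for $l=2r$ on $\mathcal S_j$.

We first find a smooth function $H_*$ meeting these conditions. Each slot contains at most one point $s_0$ of $\mathcal S_{j-1}\cup\{0\}$; if it has none, choose any $s_0$ in it. Solve $H_*^{(2r)}=\varphi_{2r}$ with initial data $H_*^{(l)}(s_0)=\varphi_l(s_0)$ for $l<2r$, and use this solution on the slot. The slots are $1/(60k)$ apart. Smooth cutoffs therefore join the solutions into a function on $[0,1/k]$ whose derivatives up to any fixed order are bounded by a power of $k$.

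Let $D=57(2r+1)$. Let $R$ be the Hermite interpolant of $(1-s)^{D-d}H_*(s)$ at the at most $57$ points of $\mathcal S_{j-1}\cup\mathcal S_j\cup\{0\}$, each with multiplicity $2r+1$. Its Newton coefficients are divided differences, so they are bounded by derivatives of the interpolated function. Since $(1-s)^{-d}\le C$ on $[0,1/k]$, they are at most $k^C$, however close the nodes are. Thus the polynomial

$$(1-s)^{d-D}R(s)=\sum_{l=0}^Dc_l(1-s)^{d-l},\qquad|c_l|\le k^C,$$

satisfies all the conditions on $H$.

This polynomial is the value at $t\mapsto(t-s)^d$ of the functional $\mathcal LF=\sum_lc_lF^{(l)}(1)/(d)_l$. For $\deg F\le d$, Taylor expansion at the right endpoint of $I$ and Markov's inequality give

$$|F^{(l)}(1)|\le\sum_{u\ge0}\Big(\frac{2d^2}{|I|}\Big)^{l+u}\frac{\operatorname{dist}(1,I)^u}{u!}\,\sup_I|F|\le k^C\sup_I|F|\qquad(l\le D).$$

Lemma A.3 now provides $b_j$.

**Step 3: The functions $a_j$.** For $s\in\mathcal S_j$, Lemma A.3 gives a step function $\chi_s$ on the collar of $s$ with $|\chi_s|\le Ck^3N$ and $\int\chi_sF=F(s)$ whenever $\deg F\le3k$. Set

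$$a_j=\sum_{s\in\mathcal S_j}\frac{w_j(s)}{r s^{r-1}(1-s)^n}\,\chi_s.$$

Then $|a_j|\le k^CN$.

**Step 4: The moments.** The anchor times $\sigma_j$ are independent with distribution function $s^r$, and are independent of the zones. Fix $\mathcal J$ and $\mathcal J'$. Call anchor $j$ *active* if $j\in\mathcal J$, a *source* if $j\notin\mathcal J$ and $j+1\in\mathcal J$, and *free* otherwise. Fix the times of the active anchors, increasing along each run. We integrate out all other times.

*Sources.* Where the integrand is nonzero, active anchors and sources have times at most $1/k$. They therefore satisfy the indicators in the $B_j$ automatically. The source of a run starting at $i$ contributes $\sigma_i^r$.

*Free anchors.* A free anchor $j$ appears only in $B_j$ and $B_{j+1}$. It contributes $(\tau_l^+)^r$ if exactly one index $l\in\{j,j+1\}$ lies in $\mathcal J'$. If both do, it contributes $(\tau_l^+)^r$ for the odd one, by the choice of supports in Step 2. If neither does, it contributes $1$.

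*Zones.* The factors $A_l$ require $\tau_j^->s$. Here $s=\sigma_j$ if $j$ is active, $s=\sigma_{j-1}$ if $j-1$ is active and $j$ is not, and $s=0$ otherwise. If $j\notin\mathcal J'$, then $Z_j$ contributes $(1-s)^{|Z_j|}$. If $j\in\mathcal J'$, it contributes

$$\int b_j(t)\,n(t-s)^{n-1}t^{ru}\,dt,\tag{B.9}$$

where $u\le2$ counts the free anchors whose factors involve $\tau_j^+$. If $j$ is active, then $u=0$.

It remains to integrate the active times. On each product of collars, the indicators $\mathbf 1\{\sigma_{j-1}<\sigma_j\}$ between active anchors are constant almost everywhere. Apart from the $a_j$, the rest of the integrand, including the densities $r\sigma_j^{r-1}$, is a polynomial of degree at most $3k$ in each active time. Integration against the $\chi_s$ therefore evaluates it at nodes.

At nodes, (B.8) shows that (B.9) equals $(1-s)^n$. So the moment does not depend on $\mathcal J'$. The denominators in $a_j$ cancel the density of $\sigma_j$ and the factor of $Z_j$. What remains is the product of $W(i,j)$ over the runs $[i,j]$ of $\mathcal J$. Now apply (B.6). □

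## C Proof of Theorem 4.2

Put $\Lambda=\min\{L,\log(L/\varepsilon)\}$, so that $\Lambda\ge\log L$.

**Upper bound.** Take $N=\min\{L,\lceil\log_2(4L/\varepsilon)\rceil\}=O(\Lambda)$. Since $\delta_k^{1/k}\to\theta$, the condition $Nk^{C_0}\delta_k\le1$ holds for some $k=(1+o(1))\xi\log\Lambda$. Theorem 4.1 gives $|Q_p/P-1|\le\varepsilon/2$, and hence $D_{\rm KL}(P\|Q_p)\le\varepsilon$.

For the lower bound we show that output correlations decay superexponentially.

**Lemma C.1.** *Let $p$ have window $K\ge1$. Let $f,f'$ be $[0,1]$-valued functions of the tokens in sets $I,I'$ at distance at least $(n+2)K$. Then*

$$|\operatorname{Cov}_{Q_p}(f,f')|\le|I|\,|I'|\,\frac{(4K)^n}{n!}.$$

*Proof.* Realize the sampler as a function of independent variables $\omega_i$, each consisting of $\tau_i$ and a seed used to draw token $i$. Let $\ell_I$ be the largest number of steps in a path that starts in $I$, has steps of size at most $K$, and has decreasing times. A union bound gives $\mathbb P(\ell_I\ge\ell)\le|I|(2K)^\ell/\ell!$.

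Let $E_I(\omega)$ be the set of sites within distance $(\ell_I+1)K$ of $I$. Every configuration that agrees with $\omega$ on $E_I(\omega)$ has the same $\ell_I$ and the same tokens in $I$.

Take an independent copy $\omega'$. Let $\omega''$ equal $\omega$ on $E_I(\omega)$ and $\omega'$ elsewhere. The event $\{E_I=E\}$ depends only on the variables in $E$, so $\omega''$ has the law of $\omega$. We have $f(\omega'')=f(\omega)$. We also have $f'(\omega'')=f'(\omega')$ unless $E_I(\omega)$ meets $E_{I'}(\omega')$. Hence

$$|\operatorname{Cov}(f,f')|\le\mathbb P\big(\ell_I(\omega)+\ell_{I'}(\omega')\ge n\big)\le|I|\,|I'|\sum_{\ell=0}^n\frac{(2K)^n}{\ell!\,(n-\ell)!}.\qquad\square$$

**Lower bound.** Suppose $p$ has window $K$ and $D_{\rm KL}(P\|Q_p)\le\varepsilon$. We may assume $1\le K\le\xi\log\Lambda$. By Pinsker's inequality, the total variation distance is at most $\sqrt{\varepsilon/2}\le1/2$.

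Let $D=\lfloor\min\{1/2,\xi/16\}\Lambda\rfloor$, so that $\theta^D\ge e^{-\Lambda/16}$. Choose $y,y'$ with $|g_D(y,y')|\ge\theta^D$. For $i\le L/4$, set

$$f_{i,1}=\mathbf 1\{Y_i=y\},\qquad f_{i,2}=\mathbf 1\{Y_{i+D}=y'\},\qquad f_{i,3}=f_{i,1}f_{i,2}.$$

Then $|\operatorname{Cov}_P(f_{i,1},f_{i,2})|\ge c\theta^D$. We claim that, for large $L$, some $i$ satisfies

$$|\mathbb E_Pf_{i,a}-\mathbb E_{Q_p}f_{i,a}|\le e^{-\Lambda/8}\qquad(a=1,2,3).\tag{C.1}$$

If $\varepsilon\le1/L$, then $\Lambda\le2\log(1/\varepsilon)$. The total variation bound gives (C.1) for every $i$.

If $\varepsilon>1/L$, then $\Lambda\le2\log L$. Let $\Sigma=\sum_{i,a}\pm f_{i,a}$, with the signs of the differences in (C.1). Terms whose supports are at least $\log^3L$ apart have covariance at most $1/L$ in modulus under both laws, by Lemmas A.1 and C.1. So $\Sigma$ has variance $O(L\log^3L)$ under both. Since the total variation distance is at most $1/2$, Chebyshev's inequality forces its two means to differ by $O(L^{1/2}\log^{3/2}L)$. For some $i$, all three differences are then at most $L^{-1/4}\le e^{-\Lambda/8}$.

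For this $i$, we have $|\operatorname{Cov}_{Q_p}(f_{i,1},f_{i,2})|\ge c\theta^D-3e^{-\Lambda/8}\ge c\theta^D/2$. Apply Lemma C.1 with $n=\lfloor(D-r)/K\rfloor-2$, and use $n!\ge(n/e)^n$:

$$n\log\frac{n}{4eK}\le\frac D\xi+C.$$

Here $n=(1+o(1))D/K$ and $\log(n/(4eK))=(1+o(1))\log\Lambda$. Therefore $K\ge(1-o(1))\xi\log\Lambda$. □

## D Proof of Theorem 5.1

Write $\delta=\delta_{K+1}$ and $Q=Q_{p^K}$. By Lemma A.1, $\delta\le C\gamma^K$.

**Upper bound.** Let $u<i<v$ be the nearest visible sites to $i$. The posterior of $X_i=a$ is proportional to

$$\pi(a)\big(1+g_{i-u}(z_u,a)\big)\big(1+g_{v-i}(a,z_v)\big),$$

with a factor omitted if its site does not exist. The windowed posterior also omits a factor when its distance exceeds $K$. The ratio of the two laws is $1+O(\delta)$, so their KL divergence is $O(\delta^2)$. Now use (3.1).

**The output law.** Let $\Gamma(z)$ be the product of $\pi(z_i)$ over visible sites and of $1+g_{v-u}(z_u,z_v)$ over consecutive visible sites $u<v$ with $v-u\le K$. On complete sequences $\Gamma=P$.

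Unmasking $i$ multiplies $\Gamma$ by $p_i^K(x_i\mid z)$, with one exception. If the nearest visible sites $u,v$ are both within distance $K$ of $i$ and $v-u>K$, there is an extra factor $1+g_{v-u}(x_u,x_v)$. Hence

$$\frac{Q(x)}{P(x)}=\mathbb E_\tau\prod_{(u,v)\in\mathcal D(\tau)}\big(1+g_{v-u}(x_u,x_v)\big)^{-1}.\tag{D.1}$$

Here $(u,v)\in\mathcal D(\tau)$ if $K<v-u\le2K$, the first two sites unmasked in $[u,v]$ are its endpoints, and the third is within distance $K$ of both. This event depends only on the times in $[u,v]$.

**One pair of sites.** Fix $u$ and $v=u+K+1$, and fix all other tokens. Write $g=g_{K+1}$. We have $\mathbb P((u,v)\in\mathcal D)=2/((K+1)(K+2))$.

Tilt the law of $\tau$ by those factors in (D.1) that involve neither $x_u$ nor $x_v$. Changing the times in $[u,v]$ affects $O(K^2)$ of these factors, each equal to $1+O(\delta)$. For large $K$ it therefore changes the tilt by a factor of at most $2$. So the tilted probability $q$ of $(u,v)\in\mathcal D$ is at least $(K+2)^{-2}$.

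Under $P$, given the other tokens, $X_u$ and $X_v$ are independent with laws $\mu,\mu'\ge c$. At most $4K$ pairs in (D.1) involve $u$ or $v$. Expanding their factors gives

$$Q(x_u,x_v\mid\text{rest})\propto\mu(x_u)\mu'(x_v)\big[1-q\,g(x_u,x_v)-f(x_u)-f'(x_v)+O(K^2\delta^2)\big],$$

for some functions with $|f|,|f'|\le2K\delta$. Define

$$\psi(a,b)=\frac{\pi(a)\pi(b)\,g(a,b)}{\delta\,\mu(a)\mu'(b)},\qquad|\psi|\le C.$$

Under $\mu\otimes\mu'$, this function is orthogonal to every function of a single token, and its inner product with $g$ is at least $c\delta$. Consequently,

$$\mathbb E_P[\psi\mid\text{rest}]=0,\qquad\mathbb E_Q[\psi\mid\text{rest}]\le-cq\delta+CK^2\delta^2\le-c\delta/K^2.\tag{D.2}$$

**Summing over pairs.** Use the pairs with $u=1,\ 1+(K+3),\ 1+2(K+3),\dots$. There are $\lfloor(L+1)/(K+3)\rfloor\ge cL/K$ of them, and no two of their sites are adjacent. So each $\psi$ depends only on its own pair and on the tokens outside all pairs.

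Apply the chain rule for KL, exposing those outside tokens first and then the pairs in turn. The relations (D.2) survive averaging over later pairs. By Pinsker's inequality, each pair contributes at least $c\delta^2/K^4$. This proves the lower bound.

**The window.** Theorem 4.2 gives $K^{\rm NELBO}\ge K^*\to\infty$, and the window $L-1$ is exact. The formula for $K^{\rm NELBO}$ now follows from the two bounds and $\delta_{K+1}=\theta^{K+o(K)}$. □

## E Proof of Corollary 5.2

**Estimation.** By Lemma A.1, the empirical frequency of each word of length $r+1$ has variance at most $C/(mL)$. With probability at least $1-\zeta$, the empirical transition probabilities are therefore all within $C/\sqrt{\zeta mL}$ of the true ones. We work on this event.

For large $mL$, the estimated stationary chain $\widehat P$ satisfies Assumption 3.1 with $\eta/2$. On such chains the stationary law is a Lipschitz function of the transition probabilities. The chain rule then gives $D_{\rm KL}(P\|\widehat P)\le C/(\zeta m)$.

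Put $\theta_1=\theta^{1/(1+\alpha/2)}>\theta$. Some $d$ satisfies $\|(\mathsf T-\mathbf 1\pi)^d\|<\theta_1^d$, and this persists under small perturbations. Hence $\widehat\delta_k=O(\theta_1^k)$ uniformly on our event. So Theorem 4.1 applies to $\widehat P$ with the stated window and $N=\lceil\log_2(4mL)\rceil$. The resulting predictor satisfies

$$D_{\rm KL}(P\|Q_{\widehat p})\le D_{\rm KL}(P\|\widehat P)+\max_x\log\frac{\widehat P(x)}{Q_{\widehat p}(x)}\le\frac{C}{\zeta m}.$$

**Transformer realization.** All the $a_j$ and $b_j$ are constant on a common partition of $[0,1]$ into $O(k^2N)$ bins. Except within distance $2k$ of the ends, the rule is periodic in the position with period $6kN$. So $\widehat p$ is a table of bounded logits, indexed by the padded window, the position class and the time bin. It has $(M+2)^{2K+1}\,O(k^3N^2)=(\log(mL))^{O(1)}$ rows.

Append one-hot codes of the position class and the time bin to the embedding. The attention layer of Anonymous (2026, equation (B.2)) uses $2K+1$ heads to copy the one-hot codes of the window to any prescribed accuracy in the sup norm. Take accuracy $1/4$. One ReLU layer rounds these codes exactly. A second has one unit for each row of the table, and a linear map outputs the logits. This proves part 1.

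**Converse.** Apply Theorem 4.2 with $\varepsilon=\frac12m^{-\alpha}$. If $L\ge\log m$, then $L\to\infty$ as $mL\to\infty$, and $\log\Lambda=\log\log(mL)+O(1)$. This proves part 2. □
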